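# On the Embedding Size Needed for Almost All Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large an embedding model for link prediction must be to express a typical ranking of the $N^2$ pairs of $N$ entities. Wang, Gemulla, and Li showed that bilinear models of size $N$ express every ranking, and that some ranking needs size about $N/32$. We show that almost every ranking needs size exactly $N$. If subjects and objects are embedded separately, the size can be reduced, but only by a small power of $N$: for almost every ranking, the least rank of a matrix inducing it lies between $N-8(N\ln N)^{1/3}$ and $N-N^{2/7}/\ln N$. The usual sign-pattern counting leaves room for a saving of order $N/\sqrt{\log N}$. Our lower bounds follow from a general estimate for the number of orderings induced by a variety of small codimension. The estimate also shows that almost every ordering of the pairwise distances of $N$ points needs Euclidean dimension $N-O((N\log N)^{1/3})$.

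## 1 Introduction

Link prediction asks which facts are missing from a knowledge base. An embedding model answers by assigning vectors to entities, computing a score for each candidate fact, and sorting the candidates. Since only the resulting order is used, the expressiveness of a model class is naturally measured by the rankings it can produce.

Wang, Gemulla, and Li (2018) studied this measure for bilinear models. They call a model class *universal* if it produces every ranking. With $N$ entities, they showed that RESCAL of size $N$ is universal and that RESCAL of size $\lfloor N/32-1\rfloor$ is not, and they asked for tighter bounds. Their lower bound uses one property of the model: its scoring matrices have low rank.

A single exceptional ranking is enough to refute universality. A much smaller model might therefore still express nearly all rankings. We determine how far the size can be lowered when exceptions are allowed.

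The answer depends on whether an entity has the same embedding as subject and as object. If it does, as in all models considered by Wang et al., nothing can be saved: size $N-1$ reaches only an $N^{-\Theta(N)}$ fraction of the rankings. If it does not, the only constraint is the rank of the scoring matrix. We prove that the typical saving is then at most $O((N\log N)^{1/3})$, and we construct scoring matrices that save $N^{2/7}/\ln N$. The gap between the exponents $2/7$ and $1/3$ remains open. We also obtain lower bounds for symmetric relations, distance orderings, and entity ranking; see Tab. 1.

**Table 1:** Sizes that are necessary and sufficient for a $1-o(1)$ fraction of the rankings of one relation. Entries marked $*$ were known and hold for all rankings of that type.

| Ranking type | Model | Necessary | Sufficient |
|---|---|---|---|
| Strict | RESCAL | $N$ | $N$ $*$ |
| Strict | Separate embeddings | $N-8(N\ln N)^{1/3}$ | $N-N^{2/7}/\ln N$ |
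| Symmetric | DISTMULT | $N-12(N\ln N)^{1/3}$ | $N$ $*$ |
| Distance | Euclidean | $N-1-12(N\ln N)^{1/3}$ | $N-2$ $*$ |
| Entity | RESCAL | $N-480\ln N$ | $N$ $*$ |
| Entity | Separate embeddings | $N-7(N^2\ln N)^{1/3}$ | $N-N^{2/7}/\ln N$ |

## 2 Link Prediction and Rankings

We consider $N\ge3$ entities and, unless stated otherwise, one relation. Matrices are real, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The *corank* of a square matrix is the dimension of its kernel. A *Gaussian matrix* has independent standard normal entries. We write $\mathbf e_i$ for a standard basis vector and $H_n=\sum_{i\le n}1/i$. An event holds *with high probability* (w.h.p.) if its probability tends to 1.

### 2.1 Preliminaries

A scoring matrix $S\in\mathbb R^{N\times N}$ *induces* a linear order on a set of positions if its entries strictly decrease along that order. We use four types of rankings.

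- A *strict ranking* is a linear order on all $N^2$ pairs $(i,j)$. It answers the query $R(?,?)$.
- A *symmetric ranking* is a linear order on the pairs with $i\le j$.
- A *distance ranking* is a linear order on the pairs with $i<j$.
- An *entity ranking* consists of one linear order on each row. It answers the queries $R(i,?)$.

A *random* ranking is uniformly distributed among the rankings of its type. A model *expresses* a ranking if its scoring matrix induces it.

### 2.2 Bilinear Models

A *bilinear model of size $r$* has scoring matrix $S=ARA^T$ with $A\in\mathbb R^{N\times r}$ and $R\in\mathbb R^{r\times r}$. The rows $a_i$ of $A$ are the entity embeddings.

**Shared embeddings.** RESCAL (Nickel, Tresp, and Kriegel 2011) allows every $R$. DISTMULT (Yang et al. 2015) requires $R$ to be diagonal, and HolE (Nickel, Rosasco, and Poggio 2016) requires it to be circulant. Splitting into real and imaginary parts turns a ComplEx model (Trouillon et al. 2016) of size $r$ into a bilinear model of size $2r$.

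**Euclidean embeddings.** Here $s_{ij}=-\|a_i-a_j\|^2$ with $a_i\in\mathbb R^r$. This is TransE (Bordes et al. 2013) with translation zero.

**Separate embeddings.** Here $S=AB^T$ with $A,B\in\mathbb R^{N\times r}$, so that $S$ is any matrix of rank at most $r$.

**Definition 1.** The *underlying rank* $\operatorname{urank}(P)$ of a strict ranking $P$ is the least rank of a matrix that induces $P$.

The name is taken from Lienkaemper (2023). Underlying rank plays the role for full rankings that rounding rank plays for Boolean matrices in the work of Wang et al.

## 3 Expressiveness

We first bound the number of orderings induced by the solutions of a system of bilinear equations. We then apply the bound to each model class.

### 3.1 Counting Orderings

Fix a partition of $\{1,\dots,n\}$ into *groups* $J_1,\dots,J_s$. An *ordering* consists of a linear order on each group. A vector $x\in\mathbb R^n$ induces the ordering if it strictly decreases along each of these orders. Put $h=\sum_j H_{|J_j|}$.

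**Definition 2.** For $0\le p<q$, a *$(p,q)$-system* is a family of $q\times n$ matrices
$$M(v)=M_0+v_1M_1+\dots+v_pM_p$$
that has rank $q$ for every $v\in\mathbb R^p$. A vector $x$ *solves* the system if $M(v)x=0$ for some $v$.

**Theorem 1.** *Given a $(p,q)$-system, let $\kappa=q-p$ and $\beta=60hq/\kappa^2$. If $\beta\le1/2$, then the fraction of orderings induced by solutions of the system is at most $2\beta^\kappa$.*

The proof assigns to each induced ordering a critical point of a distance function. The coordinates of this point form at least $\kappa$ blocks of ties. Few orderings can be assigned in this way, because a random permutation rarely has $\kappa$ or more cycles.

We use the two-homogeneous Bézout theorem (Morgan and Sommese 1987). Consider $q+k$ polynomial equations in $(\lambda,x)\in\mathbb C^q\times\mathbb C^k$, where equation $i$ has degree at most $d_i$ in $\lambda$ and at most $d_i'$ in $x$. The number of isolated solutions is at most the coefficient of $a^qb^k$ in $\prod_i(d_ia+d_i'b)$.

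*Proof.* Let $\mathcal F$ be a partition of $\{1,\dots,n\}$ into $k$ *blocks*, each contained in a group. Let $F$ be the $k$-dimensional space of vectors that are constant on blocks, and let $\Pi_F$ be the orthogonal projection onto $F$. The space $F^\perp$ consists of the vectors that sum to zero on each block.

Given $(u,w,z)\in\mathbb R^q\times\mathbb R^p\times\mathbb R^n$, call $(v,x,\lambda)\in\mathbb R^p\times F\times\mathbb R^q$ an *$\mathcal F$-critical triple* if
$$M(v)x=u,\qquad v_l-\lambda^TM_lx=w_l\quad(1\le l\le p),\qquad \Pi_F\big(x-M(v)^T\lambda\big)=\Pi_Fz. \tag{1}$$
Its *residual* is $g=x-M(v)^T\lambda-z\in F^\perp$.

*Step 1: generic parameters.* We claim that for almost every $(u,w,z)$, the following hold for all $\mathcal F$.

- (a) The vector $u$ is a regular value of the map $\mathbb R^p\times F\to\mathbb R^q$, $(v,x)\mapsto M(v)x$. In particular, there is no $\mathcal F$-critical triple if $k<\kappa$.
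- (b) There are at most $4^k\binom{q+k}{k}$ $\mathcal F$-critical triples.
- (c) The residual of each such triple has nonzero sum on every nonempty proper subset of a block.

There are finitely many partitions, so we may fix one. Property (a) is Sard's theorem.

For (b), the left-hand sides of (1) define a polynomial map between two spaces of dimension $p+k+q$. By Sard's theorem, for almost all parameters its Jacobian is nonsingular at every real solution. Each real solution is then isolated among the complex solutions. Eliminate $v$ using the middle equations of (1). This leaves $q$ equations of degrees at most $(1,2)$ in $(\lambda,x)$ and $k$ equations of degrees at most $(2,1)$. The coefficient of $a^qb^k$ in $(a+2b)^q(2a+b)^k$ is
$$\sum_j\binom qj\binom kj4^j\le4^k\binom{q+k}{k}.$$

For (c), fix $u$, $w$, and $\Pi_Fz$ such that (b) holds. Varying the component of $z$ in $F^\perp$ leaves the finitely many triples unchanged and translates their residuals. The sum over a nonempty proper subset of a block is a nonzero linear functional on $F^\perp$. Hence (c) fails only on finitely many affine hyperplanes of $F^\perp$, and Fubini's theorem gives the claim.

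*Step 2: from orderings to triples.* Suppose that an ordering $\sigma$ is induced by $x^\sigma\in\ker M(v^\sigma)$. Since $M(v^\sigma)$ is surjective, for all sufficiently small $u$ there is an $x$ that induces $\sigma$ and satisfies $M(v^\sigma)x=u$. Fix $(u,w,z)$ satisfying (a)–(c), with $u$ small enough for each of the finitely many such $\sigma$.

For each such $\sigma$, minimize
$$\tfrac12\|x-z\|^2+\tfrac12\|v-w\|^2$$
subject to $M(v)x=u$ and to $x_i\ge x_j$ whenever $j$ immediately follows $i$ in $\sigma$. The feasible set is closed and nonempty, so a minimizer $(v,x)$ exists.

Let $\mathcal F$ split each group into the level sets of $x$. These are intervals of $\sigma$. The gradients $\mathbf e_i-\mathbf e_j$ of the active inequalities form a basis of $F^\perp$. By (a), the gradients of the equality constraints are linearly independent even after restriction to $\mathbb R^p\times F$. Thus all active constraints have independent gradients, and the Karush–Kuhn–Tucker conditions hold. They provide $\lambda$ such that $(v,x,\lambda)$ is $\mathcal F$-critical and
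$$g=\sum_{(i,j)\text{ active}}\mu_{ij}(\mathbf e_i-\mathbf e_j),\qquad\mu_{ij}\ge0.$$
Consequently, within each block, all prefix sums of $g$ along $\sigma$ are nonnegative. Assign $\mathcal F$ and this triple to $\sigma$.

*Step 3: counting.* Fix $\mathcal F$ and a triple assigned in Step 2. The vector $x$ determines the order of the blocks within each group.

Consider a block $I$. Among the $|I|$ cyclic shifts of a linear order on $I$, at most one has only nonnegative prefix sums. Indeed, the starting points of two such shifts would cut $I$ into two nonempty parts with nonnegative sums. Both sums would be zero, contrary to (c). Therefore at most $\prod_{I\in\mathcal F}(|I|-1)!$ orderings are assigned to this partition and triple.

The sum of these products over all $\mathcal F$ with $k$ blocks is the number of permutations that preserve each group and have $k$ cycles. After division by the number $\prod_j|J_j|!$ of orderings, it is the coefficient of $t^k$ in
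$$\prod_j\prod_{i=1}^{|J_j|}\Big(\frac{i-1}{i}+\frac ti\Big).$$
This product is coefficientwise at most $e^{ht}$. By (a) and (b), the fraction of induced orderings is thus at most
$$\sum_{k\ge\kappa}\frac{h^k}{k!}\,4^k\binom{q+k}{k}\le\sum_{k\ge\kappa}\left(\frac{4e^2h(q+k)}{k^2}\right)^k\le\sum_{k\ge\kappa}\beta^k\le2\beta^\kappa.$$
Here we used $(q+k)/k^2\le2q/\kappa^2$ for $k\ge\kappa$, and $8e^2<60$. ∎

In each application, the parameter $v$ describes a $c$-dimensional subspace of the kernel of $S$. Every such subspace has a basis matrix $V\in\mathbb R^{N\times c}$ that contains $I_c$ in some $c$ rows. We treat the case
$$V=\begin{pmatrix}V_0\\ I_c\end{pmatrix},\qquad p=c(N-c), \tag{2}$$
where $v$ lists the entries of $V_0$, and take a union bound over the $\binom Nc$ choices of rows. Except for entity rankings, there is one group, and $h\le H_{N^2}\le3\ln N$.

### 3.2 Shared Embeddings

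**Theorem 2.** *Let $1\le c\le N-2$. The fraction $\phi$ of strict rankings expressed by bilinear models of size $N-c$ satisfies*
$$N^{-2Nc}\le\phi\le\left(\frac{720\ln N}{Nc}\right)^{Nc}.$$

*Proof.* For the upper bound, we may assume $720\ln N\le Nc$. Let $S=ARA^T$ have size $N-c$, and choose $V$ as in (2) with $A^TV=0$. Let $E$ consist of the first $N-c$ columns of $I_N$. Then
$$SV=0,\qquad V^TSE=0.$$
These are $q=2Nc-c^2$ linear equations in $S$, with coefficients affine in $V_0$.

The equations are independent for every $V_0$. To see this, note that $T=(E\ \ V)$ is invertible. Prescribing the two left-hand sides amounts to prescribing the last $c$ columns and the lower-left $c\times(N-c)$ block of $T^TST$.

We thus have a $(p,q)$-system with $\kappa=Nc$ and $\beta\le360\ln N/(Nc)\le1/2$. Th. 1 and the inequality $2\binom Nc\le2^{Nc}$ give the upper bound.

For the lower bound, put $r=N-c\ge2$. Every linear order on the first $r$ rows is induced by some $r\times N$ matrix $(R\ \ R')$ with $R$ invertible. For $A^T=(I_r\ \ R^{-1}R')$, these are the first $r$ rows of $ARA^T$. Perturb $A$ slightly so that its rows are pairwise linearly independent. The scores $a_i^TRa_j$ are then distinct linear functions of $R$, so a small perturbation of $R$ removes all ties. Hence $\phi\ge(Nr)!/(N^2)!\ge N^{-2Nc}$. ∎

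RESCAL of size $N$ produces every matrix by taking $A=I_N$. The case $c=1$ therefore gives:

**Corollary 1.** *W.h.p., the smallest RESCAL model that expresses a random strict ranking has size exactly $N$. Moreover, HolE needs size at least $N$, and ComplEx needs size at least $N/2$.*

With $K$ independently ranked relations, the probability that size $N-c$ suffices is at most $\phi^K$. The bound is already effective at the scale of standard datasets. For the 14,951 entities of FB15K, size 14,950 expresses less than a $2^{-14951}$ fraction of the strict rankings of one relation.

### 3.3 Separate Embeddings

Shared embeddings force the left and right kernels of $S$ to contain a common subspace. Without this constraint, $\kappa$ drops from $Nc$ to $c^2$.

**Theorem 3.** *Let $P$ be a random strict ranking, and let $c$ be an integer with $8(N\ln N)^{1/3}\le c\le N$. Then*
$$\Pr[\operatorname{urank}(P)\le N-c]\le2^{-c^2}.$$

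*Proof.* The map $S\mapsto SV$ is surjective for every $V$ of form (2). Hence $SV=0$ is a $(p,q)$-system with $q=Nc$ and $\kappa=c^2$, and
$$\beta\le\frac{180N\ln N}{c^3}\le\frac{180}{512}<\frac1e.$$
Since $\ln N\le(N\ln N)^{1/3}\le c/8$, Th. 1 bounds the probability by $2N^ce^{-c^2}\le2e^{-7c^2/8}\le2^{-c^2}$. ∎

### 3.4 Symmetric Relations and Entity Ranking

**Theorem 4.** *W.h.p., DISTMULT needs size at least $N-12(N\ln N)^{1/3}$ to express a random symmetric ranking. W.h.p., a Euclidean embedding needs dimension at least $N-1-12(N\ln N)^{1/3}$ to express a random distance ranking.*

*Proof.* Put $c=\lceil12(N\ln N)^{1/3}\rceil$. A DISTMULT model of size $N-c$ has a symmetric scoring matrix of corank at least $c$. In the block form given by (2), the equation $SV=0$ reads
$$S_{11}V_0+S_{12}=0,\qquad S_{12}^TV_0+S_{22}=0.$$
Keep all entries of the first equation and the entries on or above the diagonal of the second. For any right-hand sides, these equations can be solved first for $S_{12}$ and then for the symmetric matrix $S_{22}$. They therefore form a $(p,q)$-system in the variables $s_{ij}$, $i\le j$, with $q\le Nc$ and $\kappa=c(c+1)/2$. We get $\beta\le720N\ln N/c^3\le1/2$, so the fraction of expressed rankings is at most $2N^c2^{-c^2/2}=o(1)$.

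For a Euclidean embedding in $\mathbb R^r$, the Gram matrix of the vectors $a_i-a_N$, $i<N$, has rank at most $r$. Its entries are $(s_{ij}-s_{iN}-s_{jN})/2$, where $s_{ii}=0$. This formula defines a linear bijection from the variables $s_{ij}$, $i<j$, to the symmetric matrices of order $N-1$. Composing with a linear bijection preserves Def. 2. The preceding argument thus applies with matrices of order $N-1$. ∎

**Theorem 5.** *W.h.p., a random entity ranking needs size at least $N-480\ln N$ in a bilinear model, and size at least $N-7(N^2\ln N)^{1/3}$ with separate embeddings.*

*Proof.* Take the rows as groups, so that $h=NH_N\le2N\ln N$. The system in the proof of Th. 2 has $\beta\le240\ln N/c$. The system in the proof of Th. 3 has $\beta\le120N^2\ln N/c^3$. These values are at most $1/2$ for $c=\lceil480\ln N\rceil$ and $c=\lceil7(N^2\ln N)^{1/3}\rceil$, respectively. In both cases, Th. 1 bounds the fraction by $2N^c2^{-\kappa}=o(1)$. ∎

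## 4 A Low-Rank Construction

In view of Cor. 1, one might expect that the saving in Th. 3 can be reduced to a constant or a logarithm. We now show that it is polynomial.

**Theorem 6.** *W.h.p., a random strict ranking $P$ satisfies*
$$\operatorname{urank}(P)\le N-\frac{N^{2/7}}{\ln N}.$$

The proof, given in Sec. 4.2, assigns very large scores to the $N$ top-ranked pairs and Gaussian scores to the others. The large scores form a sparse matrix, and the corank is governed by the restriction of the Gaussian part to the kernels of this matrix. We can rotate about $N^{4/7}$ kernel vectors by angles of about $N^{-1/7}$ without changing the ranking. We first show that this much freedom suffices.

### 4.1 Lowering the Rank of a Gaussian Matrix

For $\xi\in\mathbb R^k$, write $\Xi=\operatorname{diag}(\xi)$. We use the following published results.

- **Singular values** (Szarek 1991). There is an absolute constant $C_0$ such that, for $2\le i\le k/2$, the $i$-th smallest singular value of a $k\times k$ Gaussian matrix lies in $[\,i/(C_0\sqrt k),\,C_0i/\sqrt k\,]$ with probability at least $1-C_0e^{-i^2/C_0}$.
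- **Chevet's inequality** (Gordon 1985). For a fixed square matrix $D$ and a Gaussian matrix $B$, we have $\mathbb E\|DBD\|\le2\|D\|\,\|D\|_F$.
- **Symmetrization and contraction** (Ledoux and Talagrand 1991, Lemma 6.3 and Th. 4.12). Let $f_1,\dots,f_k$ be independent random functions of an index $Y$, and let $\epsilon_t$ be independent random signs. Then
$$\mathbb E\sup_Y\Big|\sum_t\big(|f_t(Y)|-\mathbb E|f_t(Y)|\big)\Big|\le4\,\mathbb E\sup_Y\Big|\sum_t\epsilon_tf_t(Y)\Big|. \tag{3}$$

The first lemma says that rescaling the columns of a Gaussian matrix approximates all matrices with short columns simultaneously.

**Lemma 1.** *Let $\nu$ be a norm on $\mathbb R^{k\times k}$ and let $B$ be Gaussian. Put*
$$\Delta=\max_Z\ \min_{\xi\in[-1,1]^k}\nu(B\Xi-Z),$$
*where $Z$ ranges over the matrices whose columns have length at most $1/2$. Then $\mathbb E\Delta\le4\,\mathbb E\,\nu(B)$.*

*Proof.* Let $Y$ range over the unit ball of the dual norm. Denote the columns of $Y$ and $B$ by $y_t$ and $b_t$. The dual formula for the distance to a compact convex set gives
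$$\min_\xi\nu(B\Xi-Z)=\max_Y\Big(\langle Y,Z\rangle-\sum_t|\langle y_t,b_t\rangle|\Big).$$
For every admissible $Z$,
$$\langle Y,Z\rangle\le\tfrac12\sum_t\|y_t\|\le\sum_t\mathbb E|\langle y_t,b_t\rangle|.$$
Apply (3) with $f_t(Y)=\langle y_t,b_t\rangle$. The matrix with columns $\epsilon_tb_t$ is again Gaussian, so the right-hand side of (3) equals $4\,\mathbb E\,\nu(B)$. ∎

**Lemma 2.** *Let $k\to\infty$, and let the integer $c$ and the number $\eta>0$ satisfy*
$$\frac{c}{\ln k}\to\infty,\qquad\frac{c^2\ln k}{k}\to0,\qquad\frac{c^{3/2}}{k\eta}\to0. \tag{4}$$
*Let $G$ and $B$ be independent $k\times k$ Gaussian matrices. W.h.p., for every continuous map $E:[-\eta,\eta]^k\to\mathbb R^{k\times k}$ with $\sup_\xi\|E(\xi)\|\le1/k$, there is a $\xi\in[-\eta,\eta]^k$ such that $G+B\Xi+E(\xi)$ has corank $c$.*

*Proof.* *Step 1: normalization.* Write $G=U\Sigma V^T$ with singular values $\sigma_1\le\dots\le\sigma_k$. Apply Szarek's bound for $c\le i\le k/2$, and use monotonicity for larger $i$. For an absolute constant $C\ge1$, we obtain w.h.p.
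$$\sigma_c\le\frac{Cc}{\sqrt k},\qquad\sigma_i\ge\frac{i}{C\sqrt k}\quad(c\le i\le k).$$

Let $U_1$ and $V_1$ consist of the first $c$ columns of $U$ and $V$. The column space of $V_1$ is uniformly distributed. Thus the squared length of each row of $V_1$ is distributed as $\sum_{i\le c}\gamma_i^2/\sum_{i\le k}\gamma_i^2$, with independent standard normal $\gamma_i$. It exceeds $4c/k$ with probability $e^{-\Omega(c)}$. By (4), w.h.p. all rows of $V_1$ have length at most $2\sqrt{c/k}$. Fix a $G$ with all these properties.

Let $D$ be diagonal with entries $\max(i,c)^{-1/2}$, and define
$$\widehat Z=\sqrt k\,DU^TZVD.$$
This transformation preserves rank. We use block indices 1 and 2 for the first $c$ and the last $k-c$ coordinates. The matrix $\widehat G$ is diagonal, $\|\widehat G_{11}\|\le C$, and all diagonal entries of $\widehat G_{22}$ are at least $1/C$. Write $T(\xi)=\widehat{B\Xi}$, which is linear in $\xi$.

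*Step 2: prescribing one block.* Apply Lemma 1 with $\nu(Z)=\|\widehat Z\|$, and put $\alpha=4c^{3/2}/k$. We have $\|D\|^2=1/c$ and $\|D\|_F^2\le1+\ln k$, and $U^TBV$ is Gaussian. Hence
$$\mathbb E[\alpha\Delta]\le8\alpha\sqrt{\frac{k(1+\ln k)}{c}}=32c\sqrt{\frac{1+\ln k}{k}}\to0.$$
By Markov's inequality, w.h.p. $\alpha\Delta\le\delta:=1/(16C^2)$. Fix such a $B$.

For $Y\in\mathbb R^{c\times c}$, the matrix $Z=(c/\sqrt k)\,U_1YV_1^T$ satisfies $\widehat Z=\operatorname{diag}(Y,0)$. Its columns have length at most $\alpha\|Y\|/2$. By the definition of $\Delta$ and scaling, there is a $\xi$ with
$$\|\xi\|_\infty\le\alpha\|Y\|,\qquad\|T(\xi)-\operatorname{diag}(Y,0)\|\le\delta\|Y\|.$$
Apply the same statement to the remainder $Y-T(\xi)_{11}$, and continue. The remainders shrink by a factor $\delta\le1/2$ at each step. Summing the vectors obtained, we find for every $Y$ a $\xi$ with
$$T(\xi)_{11}=Y,\qquad\|\xi\|_\infty\le2\alpha\|Y\|,\qquad\|T(\xi)_{ab}\|\le2\delta\|Y\|\ \text{ for }(a,b)\ne(1,1). \tag{5}$$

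*Step 3: a fixed point.* Consider the nonempty compact convex set
$$\mathcal K=\Big\{\xi\in[-\eta,\eta]^k:\ \|T(\xi)_{ab}\|\le\tfrac1{4C}\text{ for }(a,b)\ne(1,1)\Big\}.$$
Let $E$ be as in the statement. For large $k$, we have $\|\widehat{E(\xi)}\|\le1/(c\sqrt k)\le1/(4C)$. Put
$$H(\xi)=\widehat G+T(\xi)+\widehat{E(\xi)}.$$
For $\xi\in\mathcal K$, the block $H_{22}$ is invertible with $\|H_{22}^{-1}\|\le2C$, and the blocks $H_{12}$ and $H_{21}$ have norm at most $1/(2C)$. Therefore
$$Y(\xi)=H_{12}H_{22}^{-1}H_{21}-\widehat G_{11}-\widehat{E(\xi)}_{11}$$
is continuous on $\mathcal K$ and has norm at most $2C$.

We have $4C\delta=1/(4C)$, and (4) gives $4C\alpha\le\eta$ for large $k$. By (5), the set
$$\Gamma(\xi)=\{\xi'\in\mathcal K:\ T(\xi')_{11}=Y(\xi)\}$$
is nonempty for every $\xi\in\mathcal K$. It is convex, and $\Gamma$ has a closed graph. Kakutani's fixed point theorem yields a $\xi\in\Gamma(\xi)$. At this point, $H_{11}=H_{12}H_{22}^{-1}H_{21}$, so $H(\xi)$ has rank $k-c$. So does $G+B\Xi+E(\xi)$. ∎

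### 4.2 Choosing the Scores

Call the $N$ highest-ranked pairs the *top positions*, and number them by their *places* $1,\dots,N$ in the ranking. A *fork* consists of two top positions $(i,j)$ and $(i,j')$ such that row $i$ and columns $j,j'$ contain no other top position. Set
$$L=\lfloor N^{3/7}\rfloor,\qquad\ell=\Big\lfloor\frac N{2L}\Big\rfloor,\qquad m=\Big\lfloor\frac{N}{400L^2}\Big\rfloor.$$
Split the first $2L\ell$ places into $2L$ intervals of length $\ell$.

**Lemma 3.** *For a random strict ranking, w.h.p. at least $L$ of the intervals each contain both places of at least $m$ forks.*

*Proof.* The positions at two given places share a row with probability $1/(N+1)$. They then form a fork if the other $N-2$ top positions avoid a set of $3N-O(1)$ cells. Hence they form a fork with probability $(1+o(1))e^{-3}/N$. In the same way, two disjoint pairs of places both form forks with probability $(1+o(1))e^{-6}/N^2$. Two distinct overlapping pairs cannot both form forks.

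The number of forks in an interval thus has mean
$$\mu=(1+o(1))\binom\ell2\frac{e^{-3}}{N}=(1+o(1))\frac{N}{8e^3L^2}\to\infty$$
and variance $o(\mu^2)$. Since $16e^3<400$, we have $m\le\mu/2$ for large $N$. By Chebyshev's inequality, an interval contains fewer than $m$ forks with probability $o(1)$. By Markov's inequality, w.h.p. this happens for at most half of the intervals. ∎

*Proof (of Th. 6).* Generate $P$ in two stages. First choose the ordered list of top positions uniformly. Then draw an independent $N\times N$ Gaussian matrix $W$, and order the remaining positions by decreasing value of $W$. The resulting ranking is uniform.

Condition on a top list that satisfies Lemma 3. Select $L$ of the intervals it provides and exactly $m$ forks in each. Put
$$k=Lm,\qquad\eta=\frac1{50m},\qquad c=\Big\lceil\frac{N^{2/7}}{\ln N}\Big\rceil.$$
Then $k=\Theta(N^{4/7})$ and $\eta=\Theta(N^{-1/7})$, so (4) holds.

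*Step 1: the top scores.* Let $a_t<b_t$ be the places of the $t$-th selected fork. Choose positive scores $x_1>\dots>x_N$ with
$$\ln\frac{x_s}{x_{s+1}}=\frac1N+\frac1m\,\big|\{s,s+1\}\cap\{a_1,\dots,a_k\}\big|.$$
Their order is preserved if each $x_{a_t}$ is multiplied by any factor in $[e^{-1/m},e^{1/m}]$. Each interval contains at most $m$ of the places $a_t$, so the ratio $\rho_t=x_{a_t}/x_{b_t}$ lies in $[1,e^3]$.

For $\xi\in[-\eta,\eta]^k$, let $X(\xi)$ carry these scores at the top positions and zeros elsewhere, with $x_{a_t}$ multiplied by
$$\frac{1-\xi_t/\rho_t}{1+\xi_t\rho_t}.$$
The logarithm of this factor has absolute value at most $2\eta(1+e^3)<1/m$. Hence, for all sufficiently small $\varepsilon>0$ and all $\xi$ in the cube, the matrix
$$S(\xi,\varepsilon)=X(\xi)+\varepsilon W$$
induces $P$.

*Step 2: the kernels of $X(\xi)$.* Let places $a_t$ and $b_t$ lie in columns $j$ and $j'$, respectively. Define the orthonormal vectors
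$$f_t=\frac{\mathbf e_j-\rho_t\mathbf e_{j'}}{\sqrt{1+\rho_t^2}},\qquad f_t'=\frac{\rho_t\mathbf e_j+\mathbf e_{j'}}{\sqrt{1+\rho_t^2}}.$$
In $X(\xi)$, the two scores of this fork have ratio $(\rho_t-\xi_t)/(1+\xi_t\rho_t)$. Thus $f_t+\xi_tf_t'$ lies in the right kernel.

Up to permutations of rows and columns, $X(\xi)$ is block diagonal. It has one nonzero $1\times2$ block for each selected fork, and one remaining block that does not depend on $\xi$. Its left kernel is therefore independent of $\xi$. Let $U_0\in\mathbb R^{N\times d}$ be an orthonormal basis of this kernel. The right kernel also has dimension $d$, and it has the basis
$$(F+F'\Xi\ \ \ F_0).$$
Here $F$ and $F'$ have columns $f_t$ and $f_t'$, and $F_0\in\mathbb R^{N\times(d-k)}$ is an orthonormal basis of the right kernel of the remaining block, padded with zeros.

The columns of $(F\ \ F'\ \ F_0)$ are orthonormal. These matrices and $U_0$ depend only on the top list. Hence
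$$G_1=U_0^TWF,\qquad G_2=U_0^TWF',\qquad G_0=U_0^TWF_0$$
are independent Gaussian matrices. Almost surely $G_0$ has full column rank. Choose an orthogonal $d\times d$ matrix $(Q\ \ Q_0)$, depending only on $G_0$, such that $Q_0$ spans the column space of $G_0$. Then $G=Q^TG_1$ and $B=Q^TG_2$ are independent $k\times k$ Gaussian matrices. W.h.p. they satisfy the conclusion of Lemma 2. Fix such a $W$.

*Step 3: the corank of $S(\xi,\varepsilon)$.* From now on only $\xi$ and $\varepsilon$ vary. All error terms below are continuous in $\xi$ and uniform on the cube as $\varepsilon\to0$.

Choose $U_1$ and $F_1$ such that $(U_1\ \ U_0)$ and $(F_1\ \ F\ \ F_0)$ are orthogonal. The columns of $F'$ lie in the span of $F_1$, so $(F_1\ \ F+F'\Xi\ \ F_0)$ is invertible. Multiply $S(\xi,\varepsilon)$ by this matrix on the right and by $(U_1\ \ U_0)^T$ on the left. The result is
$$\begin{pmatrix}X_1(\xi)+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon\,(G_1+G_2\Xi\ \ \ G_0)\end{pmatrix}.$$
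The block $X_1(\xi)=U_1^TX(\xi)F_1$ is invertible because $X(\xi)$ has rank $N-d$. Its inverse is bounded on the cube by compactness.

Take the Schur complement of the upper-left block, divide by $\varepsilon$, and multiply by $(Q\ \ Q_0)^T$ on the left. These operations preserve corank and give
$$\begin{pmatrix}G+B\Xi&0\\ Q_0^T(G_1+G_2\Xi)&Q_0^TG_0\end{pmatrix}+O(\varepsilon).$$
Since $Q_0^TG_0$ is invertible, a second Schur complement shows that $S(\xi,\varepsilon)$ has the same corank as
$$G+B\Xi+E_\varepsilon(\xi),\qquad\text{where }E_\varepsilon(\xi)=O(\varepsilon).$$

Fix $\varepsilon>0$ small enough for Step 1 and for both Schur complements, and such that $\sup_\xi\|E_\varepsilon(\xi)\|\le1/k$. Lemma 2 provides a $\xi$ for which the corank is $c$. The matrix $S(\xi,\varepsilon)$ induces $P$ and has rank $N-c$. ∎

The row orders of a random strict ranking form a random entity ranking. Th. 6 therefore also gives the last entry of Tab. 1.

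## 5 Related Work

The $N/32$ bound of Wang, Gemulla, and Li (2018) rests on the sign rank bound of Alon, Frankl, and Rödl (1985). Worst-case bounds close to $N$ are known in related settings. Badreddine, van Krieken, and Serafini (2025) give one for linear decoders that must represent all entity rankings. Almendra-Hernández and Martínez-Sandoval (2021) give one for distances between two point sets, using cyclically shifted orders. They also prove that dimension $N-2$ suffices for every distance ranking. These lower bounds do not address typical rankings. Lienkaemper (2023) studies underlying rank, a notion she attributes to Curto et al., and gives explicit rankings with underlying rank at least $\sqrt N-1$.

The closest work concerns random distance rankings. Bilu and Linial (2005) showed that almost all of them need dimension at least $N/(2+\delta)$, for every fixed $\delta>0$. Their argument counts sign patterns of polynomials, and it has recently been revisited by Maldonado et al. (2026) and Sao (2026). This method loses a factor $e^{\Theta(N^2)}$. Applied to the $N^2-c^2$ parameters of a matrix of rank $N-c$, the theorem of Warren (1968) bounds the fraction of expressed rankings by $e^{O(N^2)}N^{-2c^2}$. That is informative only when $c$ is at least of order $N/\sqrt{\log N}$. For shared embeddings, the same calculation needs $c$ of order $N/\log N$. Th. 1 avoids this loss.

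Several ingredients of our proofs are classical. Orderings induced by a linear subspace were counted by Cover (1967); see Kabluchko, Vysotsky, and Zaporozhets (2017) for the formulation with Weyl chambers. Th. 1 is a nonlinear counterpart of this count. It combines critical point counting in the style of Milnor (1964) with the cyclic shift argument of Spitzer (1956). The connection between blocks of ties and cycles of permutations is known from isotonic regression (Miles 1959). Lemma 1 is a dual form of a standard empirical process argument, related to those of Mendelson (2015) and of Kueng, Rauhut, and Terstiege (2017).

## 6 Conclusion

We studied the embedding size needed for almost all rankings of a relation. For RESCAL, the size $N$ that guarantees universality cannot be lowered by even one, unless all but a vanishing fraction of the rankings are given up. Separate subject and object embeddings save a polynomial number of dimensions, between $N^{2/7}/\ln N$ and $8(N\ln N)^{1/3}$.

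Future work includes finding the exact exponent of this saving. For symmetric and distance rankings, and for entity ranking with shared embeddings, we proved only lower bounds, and matching constructions remain open. Our results concern exact expression of uniformly random rankings. Structured rankings can need far smaller models, and it would be useful to extend Th. 1 to nonuniform distributions.
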